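# Optimal Smoothness under Unreliable Guidance: A Coding Theorem for Finite Metrical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of *online algorithms with unreliable guidance (OAG)* of Dallot, Emek, Gil, Pacut and Schmid, a guide chosen by the algorithm's designer sends one element of the answer space per request, and an adversary overwrites it with probability $\beta$. We determine the optimal competitive ratio at every $\beta$, for algorithms that may remember their guidance, on every *finite metrical system*. This class contains caching, $k$-server and metrical task systems with finitely many pages, points and tasks.

With $q$ possible answers, the optimal ratio equals the best ratio attainable with $C$ bits of reliable advice per request, where $C$ is the Shannon capacity of a $q$-ary symmetric channel. One algorithm, which does not know $\beta$, comes within any $\eta>0$ of this ratio for all $\beta$ and on every time interval. Its additive constant depends on the system and on $\eta$. We obtain a similar exact formula for adaptive corruption. The lower bounds hold for every guide and every algorithm, with or without memory.

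## 1 Introduction

Learning-augmented online algorithms [22] are judged by their competitive ratio with perfect predictions (*consistency*), with worthless predictions (*robustness*), and in between (*smoothness*). Smoothness is the hardest of the three to compare across papers, since it usually depends on a chosen prediction format and error function.

Dallot et al. [9] proposed the OAG model to remove these choices. Predictions are elements of the answer space, and their quality is a single corruption probability $\beta$. Each problem then has an *optimal smoothness*, the best ratio attainable at each $\beta$. They also gave a generic transformation, the drop-or-trust-blindly (DTB) compiler, and analyzed it on three problems. Their work leaves three basic questions.

**Impossibility results.** One motivation for the model is to allow lower bounds on smoothness that assume nothing about the meaning of the predictions. No such bound is proved in [9].

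**Optimal compilers.** DTB is analyzed separately for each problem, and its trust parameter trades performance at one value of $\beta$ against performance at another. It is not clear whether one algorithm can be optimal for all $\beta$.

**Assumptions on the corruption.** The model makes corrupted values adversarial, hides $\beta$, and requires a guarantee on every time interval. What does each requirement cost? The model also keeps the corruption times independent, which its authors list as a limitation.

All three lead to one question: *what is the optimal smoothness of an online problem, and which algorithm attains it?*

### 1.1 The Capacity Law

We answer this question for all finite metrical systems, defined in Section 2. The answer combines two functions.

**The advice curve.** Let $\alpha(R)$ be the best competitive ratio attainable with $R$ bits of reliable advice per request, in the sense of advice complexity [5, 12]. It depends only on the problem.

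**The capacity.** Suppose there are $q$ answers. With logarithms in base 2, let

$$
C(p)=p\log (pq)+(1-p)\log\frac{(1-p)q}{q-1}\qquad (1/q\le p\le 1),
$$

and let $C(p)=0$ for $p<1/q$. For $p\geq 1/q$, this is the capacity of the symmetric channel that delivers a symbol correctly with probability $p$.

An *oblivious* adversary fixes the corrupted values in advance, as in the formal definition of [9]. An *adaptive* adversary chooses them as the run unfolds. Define

$$
c_{\mathrm{obl}}(\beta)=\alpha\big(C(1-\beta+\beta/q)\big),\qquad c_{\mathrm{ad}}(\beta)=\alpha\big(C(1-\beta)\big).
$$

**Theorem 1 (Capacity law).** *Fix a finite metrical system.*

*(a) For every $\eta>0$, there are a guide and an algorithm that remembers its guidance such that, for all $\beta\in[0,1]$ simultaneously, the algorithm is anytime $(c_{\mathrm{obl}}(\beta)+\eta)$-competitive against oblivious adversaries and anytime $(c_{\mathrm{ad}}(\beta)+\eta)$-competitive against adaptive ones. The additive constant depends only on the system and on $\eta$.*

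*(b) No guide and algorithm achieve a ratio below $c_{\mathrm{obl}}(\beta)$ against oblivious adversaries, or below $c_{\mathrm{ad}}(\beta)$ against adaptive ones. This holds even if both know $\beta$ and only ordinary competitiveness is required.*

### 1.2 Decode and Combine: An Optimal Compiler

Our compiler takes algorithms that need reliable advice and returns one OAG algorithm. During each block of requests, the guide transmits an encoded plan for the next block. The adversary may control most of the symbols, so unique decoding is impossible in general. The algorithm therefore decodes a short list of plans and combines them online, at nearly the cost of the best one.

The guide sees the algorithm's answers, which gives a feedback channel. A few answers per block announce the transmission rate. A few random answers create a key that makes an oblivious adversary behave like uniform noise.

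Block lengths need care, because a competitive ratio is measured against cost while capacity accrues per request. A fixed number of requests may cost too little to pay for the feedback. A fixed amount of cost may take arbitrarily many requests. We show that long, cheap blocks have plans of bounded size, which reconciles the two.

### 1.3 Our Technical Contributions

Let $c_{\mathrm{rand}}$ be the optimal randomized ratio without guidance. Within its scope, Theorem 1 and its proof give the following answers.

- **There is no trade-off between consistency, robustness and smoothness.** The curve $c_{\mathrm{obl}}$ rises continuously from $1$ to $c_{\mathrm{rand}}$, and one algorithm follows all of it to within $\eta$.
- **Oblivious corruption is exactly as harmful as uniform noise.** Hiding $\beta$ and requiring an anytime guarantee also leave the ratio unchanged.
- **Adaptivity has an exact price:** $c_{\mathrm{ad}}(\beta)=c_{\mathrm{obl}}(\min\{1,\beta q/(q-1)\})$. If $c_{\mathrm{rand}}>1$, guidance helps exactly when $\beta<1$ against oblivious adversaries, and exactly when $\beta<1-1/q$ against adaptive ones.
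- **Independence can be dropped.** The ratio $c_{\mathrm{ad}}(\beta)+\eta$ is attainable when the adversary also chooses the corruption times, at density $\beta$ with bounded bursts (Theorem 3).

Every theorem about advice now translates into a theorem about smoothness. Table 1 gives examples.

| Problem (finite version) | Optimal smoothness | Range |
|---|---|---|
| caching, cache size $k$ | exactly $1$ | $\beta\le 1-2/\log k$ |
| $k$-server, any finite metric | at most $\lfloor 1/(1-\beta)\rfloor+1$ | fixed $\beta<1$, large $k$ |
| metrical task system, $q$ states | $O(1/(1-\beta))$ | $\beta\le 1-2/\log q$ |
| uniform task system, all $0/1$ tasks | $\Theta(\min\{1/(1-\beta),\log q\})$ | all $\beta$ |

*Table 1. Bounds for algorithms that remember their guidance, against either adversary (Corollary 10).*

The last row shows that the DTB bound of [9] for uniform task systems is optimal up to a constant factor along the whole curve. For caching, their bound is $\min\{2/(\tau(1-\beta)),\,2H_k/(1-\tau\beta),\,k\}$ with trust parameter $\tau$, and the first row shows that much more is possible.

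### 1.4 Limitations

**Memory.** The formal definition in [9] passes only the current guidance to the algorithm. Theorem 1(a) also lets it recall earlier guidance. For the literal definition we prove the lower bound and two upper bounds (Theorem 11), but we do not claim the exact formula.

**The guide.** As in [9], the designer chooses the guide. Ours sends codewords. If a guide must recommend an optimal answer to the current request, only our lower bounds apply.

**Finiteness.** The additive constants are large, and we do not address running time. Some boundedness assumption is necessary: there is an unbounded problem with a constant competitive ratio and no anytime-competitive algorithm, even with perfect guidance (Proposition 12). Bipartite matching is outside our class.

## 2 Model

**Finite metrical systems.** A *finite metrical system* is a request-answer game specified by:

- a finite metric space $(S,d)$ of states, with initial state $s_0$;
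- a finite request set $\mathcal R$ and an answer set $\mathcal A=\mathbb Z_q$, where $q\ge2$;
- a next state $s[r,a]$ and a finite cost $f(s,r,a)\ge0$ for each state $s$, request $r$ and answer $a$.

Costs add up over time. We require two properties.

**(M1)** Movement is paid for: $d(s,s[r,a])\le f(s,r,a)$.

**(M2)** Any answer can be imitated from another state: for all $s,s',r,a'$, there is an answer $a$ with

$$
f(s,r,a)+d\big(s[r,a],s'[r,a']\big)\le f(s',r,a')+d(s,s').
$$

We scale so that every positive cost is at least $1$, and let $F\ge1$ bound all costs and distances. Summing (M2) over time shows that an online algorithm in any state can *track* another online algorithm, over any stretch of requests, at an extra cost of at most $F$.

Let $\mathrm{opt}(\rho)$ be the least cost of serving the request sequence $\rho$ from a freely chosen state. From a prescribed state, the least cost lies between $\mathrm{opt}(\rho)$ and $\mathrm{opt}(\rho)+F$. The function $\mathrm{opt}$ is superadditive under concatenation, and one more request increases it by at most $F$.

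**Examples.** In a metrical task system with finitely many finite-valued tasks, the answer is the next state. In $k$-server on a finite metric, a state lists the server positions, $d$ adds up their distances, and the answer names the server that moves. In both cases (M2) holds with $a=a'$.

In caching with finitely many pages, a state is a set of $k$ pages and $d(s,s')=|s\setminus s'|$. The answer is the rank, in a fixed order, of the cached page to evict. It has no effect on a hit. On a miss, (M2) holds by evicting a page outside $s'[r,a']$.

**Anytime competitiveness.** An algorithm is *anytime $c$-competitive* if there is a constant $b$ with the following property. For every request sequence, every interval $(t^0,t^1]$, and every history up to $t^0$, its conditional expected cost on the interval is at most $c\cdot\mathrm{Opt}+b$. Here $\mathrm{Opt}$ is the optimal cost of the interval from the algorithm's state at time $t^0$.

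Our histories include past guidance and coins, so this implies the definition in [9], which conditions on the answers alone. Ordinary competitiveness considers only the whole sequence.

**The OAG model.** The request sequence is fixed in advance. A *guide* computes a symbol $\gamma^{\mathsf g}_t\in\mathcal A$ from that sequence and the answers before time $t$. Each step is corrupted independently with probability $\beta$. Before answering, the algorithm receives $\gamma_t$, which equals $\gamma_t^{\mathsf g}$ at an uncorrupted step and is chosen by the adversary otherwise.

An *oblivious* adversary knows the requests, the guide and the algorithm, and fixes its values before the run. An *adaptive* adversary also sees the history and $\gamma_t^{\mathsf g}$. The constant $b$ may not depend on the adversary.

Unless stated otherwise, an algorithm may use everything it has seen. It is *forgetful* if, as in [9], it sees only the requests so far, its earlier answers, the current guidance and fresh coins.

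**Advice.** For $R\ge0$, let $\alpha(R)$ be the infimum of all $c\ge1$ for which there are a constant $b$ and families $\mathcal F_n$ of deterministic online algorithms such that:

1. $|\mathcal F_n|\le 2^{Rn+o(n)}$;
2. every $\rho\in\mathcal R^n$ is served at cost at most $c\cdot\mathrm{opt}(\rho)+b$ by some member of $\mathcal F_n$.

This is the tape model of [5] with $Rn+o(n)$ bits: the advice names $n$ and a member of $\mathcal F_n$.

## 3 The Lower Bound

Under *symmetric noise of accuracy $p$*, each guidance symbol independently arrives intact with probability $p$. Otherwise it is uniform among the other $q-1$ symbols.

**Theorem 2.** *Let $1/q\le p\le1$ and $c\ge1$. If some guide and algorithm for a finite metrical system are $c$-competitive under symmetric noise of accuracy $p$, then $c\ge\alpha(C(p))$.*

*Proof.* See Appendix B.

**From guidance to advice.** Feed the algorithm uniformly random symbols in place of guidance. A change of measure shows that it still performs well with probability at least $2^{-C(p)n-o(n)}$, however the guide reacts to its answers. Hence $2^{C(p)n+o(n)}$ random runs contain a good run for every input, and advice can name that run.

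Theorem 1(b) follows. An oblivious adversary that picks its values uniformly at random produces symmetric noise with $p=1-\beta+\beta/q$. For $\beta>0$, an adaptive adversary produces $p=\max\{1-\beta,1/q\}$ as follows: at a corrupted step, it sends a random wrong symbol with probability $(1-p)/\beta$ and the right symbol otherwise. A guarantee against every adversary also holds against these mixtures.

## 4 The Decode-and-Combine Compiler

We prove a stronger form of Theorem 1(a), in which only the corruption inside the interval matters.

**Theorem 3.** *Fix a finite metrical system, $\eta>0$ and $w\ge0$. There are a guide, an algorithm that remembers its guidance, and a constant $b^*$ with the following property. For every $\beta$, every interval and every earlier history, the conditional expected cost on the interval is at most*

$$
\big(\alpha(C(p))+\eta\big)\,\mathrm{Opt}+b^*
$$

*in each of these cases:*

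*(i) The steps of the interval are corrupted independently, each with probability at most $\beta$; the adversary is oblivious; and $p=1-\beta+\beta/q$.*

*(ii) The steps are corrupted as in (i); the adversary is adaptive; and $p=1-\beta$.*

*(iii) An adaptive adversary chooses both the times and the values, corrupting at most $\beta t+w$ of any $t$ consecutive steps of the interval; and $p=1-\beta$.*

*Proof.* The algorithm is in Appendix C.1 and the proof is in Appendix C.8.

**Cheap sequences have short plans.** By (M1), a free answer leaves the state unchanged and is always safe. Advice is therefore needed only at steps where the algorithm pays.

**Lemma 4 (Cheap sequences).** *For every $W\ge0$, there is a family of at most $q^{W+F}$ deterministic online algorithms such that every $\rho$ with $\mathrm{opt}(\rho)\le W$ is served at cost at most $\mathrm{opt}(\rho)+F$ by one of them. A single deterministic algorithm serves all such sequences, from any state, at cost at most $U(W)=q^{W+F}(W+2F)$. In particular, $c_{\mathrm{rand}}<\infty$.*

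*Proof.* See Appendix C.2.

**Finitely many rates suffice.** The compiler transmits slightly below capacity, at one of finitely many rates. The next lemma bounds the resulting loss uniformly in $\beta$. Its continuity statement at $0$ follows the argument of Mikkelsen [24].

**Lemma 5 (Advice curve).** *The function $\alpha$ is nonincreasing, convex and uniformly continuous on $[0,\infty)$. It satisfies $\alpha(0)=c_{\mathrm{rand}}$ and $\alpha(\log q)=1$.*

*Proof.* See Appendix C.3.

In particular, $\alpha(R)\le c_{\mathrm{rand}}-(c_{\mathrm{rand}}-1)R/\log q$ for $R\le\log q$. This gives the thresholds stated in Section 1.3.

**A short list is enough.** We use two standard tools, list-decodable codes [11] and the combination of online algorithms [3, 15]. We include proofs of the forms we need.

**Lemma 6 (Codes).** *Let $1/q<p\le1$ and $\varepsilon>0$. Any set of at most $2^{(C(p)-\varepsilon)N}$ messages can be encoded in $\mathbb Z_q^N$ so that, for every word, at most $\lceil(\log q)/\varepsilon\rceil$ messages have a codeword agreeing with it in at least $pN$ positions.*

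**Lemma 7 (Combining).** *For all $L$ and $\varepsilon>0$, there is a constant $H$ with the following property. Given at most $L+1$ deterministic online algorithms in arbitrary states, a randomized online algorithm in any state can pay, in expectation, at most $1+\varepsilon$ times the least of their costs, plus $H$.*

*Proof.* See Appendices C.4 and C.5.

**Blocks and keys.** A *block* ends as soon as it has at least $n$ requests and optimal cost at least $B$. Here $n$ is large and $B$ is a small multiple of $n$. A block of exactly $n$ requests has a short plan by the definition of $\alpha$. A longer block is cheap, so it has a short plan by Lemma 4. An *epoch* consists of $J$ consecutive blocks.

Each block starts with a header, in which the algorithm's answers announce a rate and a random key. The next $N$ steps are *data steps*, in which the guide sends a codeword shifted by the key. For a small parameter $\xi$, we call the transmission *clean* if $\gamma_t=\gamma_t^{\mathsf g}$ in at least $(p-\xi)N$ data steps.

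**Lemma 8 (Clean transmissions).** *With the parameters of Appendix C.1, in each case of Theorem 3, the transmission in a complete block inside the interval is clean with probability at least $1-J^{-2}$, conditioned on any history before the block.*

*Proof.* See Appendix C.6.

**Finding the rate.** Once a block ends, the algorithm can compute the plan that the guide sent for it and check whether that plan was in its list. Each epoch starts at the highest of $\Lambda$ rate levels, and failures lower the level.

Let $j^*$ be the highest level that every clean transmission supports, or $0$ if there is none. Let $c_{j^*}$ be the ratio of the plans at that level, and $b$ their additive constant. A block $\rho'$ is *informed* if $j^*=0$, or if its list contains an algorithm that serves it at cost at most $c_{j^*}\mathrm{opt}(\rho')+b$.

**Lemma 9 (Few uninformed blocks).** *In the setting of Lemma 8, a complete epoch inside the interval has at most $2\Lambda+2$ uninformed blocks in expectation, conditioned on any history before the epoch.*

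*Proof.* See Appendix C.7.

The optimal costs of complete blocks differ by a factor that does not depend on $J$. For large $J$, the uninformed blocks therefore contribute little.

## 5 Caching, $k$-Server and Metrical Task Systems

Both capacities in Theorem 1 lie between $(1-\beta)\log q-1$ and $(1-\beta)\log q$. Known advice algorithms and a short counting argument then give Table 1.

**Corollary 10.** *For the finite systems of Section 2, both $c_{\mathrm{obl}}$ and $c_{\mathrm{ad}}$ satisfy the bounds in Table 1. For every $\beta$, both are at most $H_k$ for caching and $O(\log^2k)$ for $k$-server.*

*Proof.* See Appendix D.1.

**Forgetful algorithms.** A forgetful algorithm can store a guidance symbol by repeating it as its answer. When this is cheap, the compiler works under the literal definitions of [9].

**Theorem 11.** *For every $\eta>0$, the following hold for forgetful algorithms against oblivious adversaries.*

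*(a) Replace each answer of a finite metrical system by $M\ge2$ copies with the same effect. One algorithm is anytime $(1+\eta)$-competitive for all $\beta\le1-(1+\log q)/\log M$, and anytime $(c_{\mathrm{rand}}+\eta)$-competitive for all $\beta$.*

*(b) Consider caching as in Section 2, where an answer on a hit has no effect. For every integer $g\ge2$, one algorithm is anytime $(\frac g{g-1}+\eta)$-competitive for all $\beta\le1-(g+1)/\log k$, and anytime $(\frac g{g-1}H_k+\eta)$-competitive for all $\beta$.*

*Proof.* See Appendix D.2.

With $g=\lceil\sqrt{\log k}\rceil$, part (b) gives ratio $1+o(1)$ at every fixed $\beta<1$ and robustness $(1+o(1))H_k$, as $k\to\infty$. Part (a) shows that OAG guarantees depend on how the answers are represented. For example, duplicating answers removes the lower bound in the last row of Table 1 at any fixed $\beta<1$.

**Unbounded problems.** Consider ski rental with passes $j=0,1,2,\dots$, where pass $j$ costs $2^j$ and covers $2^{j^2}$ days from its purchase. Every day must be covered. Buying the passes in increasing order, each when the previous one expires, is $4$-competitive.

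**Proposition 12.** *This problem has no anytime-competitive algorithm, for any ratio, even with uncorrupted guidance.*

*Proof.* See Appendix D.3.

## 6 Conclusion

For finite metrical systems and algorithms with memory, the optimal smoothness is the advice curve evaluated at the capacity of the guidance channel. One compiler attains it to within any $\eta>0$ for all corruption rates at once. It remains open to characterize the optimal smoothness of forgetful algorithms, and of guides that must recommend optimal answers. Theorem 2 is a lower bound for both.

## A Related Work

### A.1 Model Comparison

The OAG model, anytime competitiveness and the DTB compiler are due to [9]. The closest earlier models are $\varepsilon$-accurate predictions [17] and randomly infused advice [13]. Both give bounds for individual problems, and [13] includes tight lower bounds for lazy paging algorithms.

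Advice complexity [5, 10, 12] is surveyed in [7]. Mikkelsen [24] showed that sublinear advice is equivalent to randomization for a broad class of problems, which corresponds to the zero-capacity end of Theorem 1. Angelopoulos and Kamali [1] handle erroneous advice bits in specific problems through Rényi–Ulam games.

Theorem 1 is an analogue, for competitive analysis, of source–channel separation [20], and we borrow several ideas from information theory. Describing the next block's actions during the current block appears in the repeated games of Gossner, Hernández and Neyman [16]. Feedback and shared randomness are used to adapt to unknown noise in [14, 21]. The proof of Theorem 2 combines the idea behind the reverse Shannon theorem [2] with the sampling argument of [4].

### A.2 Problem-Specific Related Work

The upper bounds in Table 1 compile the advice algorithms of [10, 12, 19], and the robustness bounds come from [6, 18, 23].

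Chen et al. [8] prove consistency–robustness trade-offs for $k$-server with predicted server indices. Their metrics are unbounded and their additive terms do not depend on the diameter, so their lower bounds are compatible with Theorem 1.

## B Proof of Theorem 2

Suppose the expected cost is at most $c\cdot\mathrm{opt}(\rho)+b$, where $b\ge1$. Fix $\delta>0$ and $\rho\in\mathcal R^n$. A run is determined by the algorithm's coins $\omega$ and the received word $\gamma\in\mathbb Z_q^n$.

Let $P$ be the true law of $(\omega,\gamma)$. Let $P_0$ be the law under which $\omega$ has the same distribution and $\gamma$ is uniform and independent of $\omega$. Then

$$
\log\frac{dP}{dP_0}=\sum_{t=1}^nZ_t,\qquad
Z_t=\begin{cases}\log(pq)&\text{if }\gamma_t=\gamma^{\mathsf g}_t,\\[2pt] \log\frac{(1-p)q}{q-1}&\text{otherwise.}\end{cases}
$$

Under $P$, the events $\gamma_t=\gamma_t^{\mathsf g}$ are independent and have probability $p$, whatever the guide does. So the $Z_t$ are i.i.d., almost surely bounded, and have mean $C(p)$. By Chebyshev's inequality, their sum exceeds $nC(p)+n^{2/3}$ with probability $o(1)$, uniformly in $\rho$.

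Call a run *good* if it costs at most $(1+\delta)(c\cdot\mathrm{opt}(\rho)+b)$. By Markov's inequality, $P(\text{good})\ge\delta/(1+\delta)$. Restricting to good runs whose sum is at most $nC(p)+n^{2/3}$, we get, for large $n$,

$$
P_0(\text{good})\ge\pi_n:=\frac{\delta}{2(1+\delta)}\,2^{-nC(p)-n^{2/3}}.
$$

The law $P_0$ does not depend on $\rho$, and each pair $(\omega,\gamma)$ defines a deterministic online algorithm. Draw $\lceil(n\ln|\mathcal R|+1)/\pi_n\rceil$ independent pairs from $P_0$. The probability that some $\rho\in\mathcal R^n$ has no good pair is at most $1/e$.

Hence there is a family of $2^{nC(p)+o(n)}$ algorithms that contains a good one for every $\rho$. The finitely many small values of $n$ are absorbed by the additive constant. Thus $\alpha(C(p))\le(1+\delta)c$ for every $\delta>0$. ∎

## C Algorithm and Proofs for the Compiler

### C.1 Parameters and Pseudocode

Let $\varepsilon\in(0,1/4]$ be small in terms of $\eta$ and the system. Choose the other parameters in the following order.

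1. Let $\Lambda$ be the largest integer with $(\Lambda+3)\varepsilon\le\log q$. For $1\le j\le\Lambda$, define $p_j>1/q$ by $C(p_j)=(j+3)\varepsilon$. Choose $\xi>0$ such that $C(x-\xi)\ge C(x)-\varepsilon$ for all $x\le1$.

2. Let $c_j=\alpha(j\varepsilon)+\varepsilon$ for $0\le j\le\Lambda$. For $j\ge1$, fix advice families $\mathcal F^j_n$ of rate $j\varepsilon$ and ratio $c_j$. By Lemma 5, we can also fix a guidance-free randomized algorithm $\mathtt{Rand}$ of ratio $c_0$. Let $b\ge F$ be a common additive constant, with respect to $\mathrm{opt}$.

3. Let $L=\lceil(\log q)/\varepsilon\rceil$, and take $H$ from Lemma 7. Let $\kappa=\varepsilon/(2\log q)$. Choose an integer $J\ge(2\Lambda+2)c_0F/(\varepsilon\kappa)$.

4. Choose a key length $m$ with $2e^{-m\xi^2/2}\le J^{-2}$. The header length is $h=\Lambda+m$.

5. Let $N$ be a positive multiple of $m$, and put $n=h+N$ and $B=\kappa n$. Take $N$ so large that
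$$
N\ge w/\xi,\qquad B+F\le nF,\qquad b+H+hF\le\varepsilon B,
$$
and
$$
|\mathcal F_n^j|+q^{B+2F}\le2^{(j+2)\varepsilon N}\qquad(1\le j\le\Lambda). \tag{1}
$$
The left side of (1) is at most $2^{j\varepsilon n+o(n)}$, so this is possible.

Finally, put $U=U(nF)$, as in Lemma 4. Note that $U\ge nF$.

**Blocks.** Cut the requests greedily into shortest blocks with length at least $n$ and $\mathrm{opt}\ge B$. The boundaries depend only on the requests and can be recognized online. A block longer than $n$ has $\mathrm{opt}<B+F$. So every block, including an incomplete last one, has $\mathrm{opt}\le nF$.

**Plans.** For $j\ge1$, let $\mathcal P_j$ be the union of $\mathcal F_n^j$ and the family of Lemma 4 for $W=B+F$. Extend its members arbitrarily to all sequences. Every complete block $\rho'$ is served from $s_0$ at cost at most $c_j\mathrm{opt}(\rho')+b$ by some member of $\mathcal P_j$. The first such member is the block's *level-$j$ plan*.

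By (1) and Lemma 6, we can encode $\mathcal P_j$ in $\mathbb Z_q^N$ with lists of size at most $L$ at agreement $p_jN$.

**Levels.** Block $i$ has a level $\ell_i\in\{0,\dots,\Lambda\}$. Transmission $i$ *fails* if $\ell_i\ge1$ and the level-$\ell_i$ plan of block $i+1$ is missing from the list decoded in block $i$. The algorithm can determine this when block $i+1$ ends.

> **Algorithm 1: Decode-and-Combine, in block $i$.** The first block has an empty list.
>
> 1. Let $\ell_i$ be the minimum of $\Lambda$ and all values $\ell_{i'}-1$, where $i'\le i-2$ is a failed transmission in the current epoch.
> 2. Write $\ell_i$ in unary with the first $\Lambda$ answers. Give independent uniform answers $K_0,\dots,K_{m-1}$ to the next $m$ requests.
> 3. Simulate the listed plans and a fresh copy of $\mathtt{Rand}$ on the whole block, from $s_0$. Serve the requests after the header by combining them as in Lemma 7.
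> 4. Meanwhile, at data step $u=1,\dots,N$, record the received guidance minus $K_{u\bmod m}$. The next block's list consists of the members of $\mathcal P_{\ell_i}$ whose codewords agree with the recorded word in at least $p_{\ell_i}N$ positions. It is empty if $\ell_i=0$.
> 5. *Safety rule.* Once the cost paid in the block exceeds $U/\varepsilon$, serve the rest of the block with the single algorithm of Lemma 4, for $W=nF$.
>
> **The guide** reads $\ell_i$ and the key from the answers. At data step $u$, it sends $z_u+K_{u\bmod m}$, where $z$ is the codeword of the next block's level-$\ell_i$ plan. It uses $z=0$ if $\ell_i=0$ or if no complete block follows. At all other steps it sends $0$.

The safety rule cannot trigger during the first $n$ steps, since they cost at most $nF$.

### C.2 Proof of Lemma 4

Each string of $\lfloor W+F\rfloor$ answers defines an algorithm. It gives a zero-cost answer whenever one exists. Otherwise it uses the next symbol of the string, or a default answer if the string is exhausted.

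Consider tracking an optimal solution for $\rho$. A zero-cost answer leaves our state unchanged, by (M1). It therefore satisfies the inequality in (M2), by the triangle inequality and (M1) for the tracked solution. So we can track while taking a zero-cost answer whenever possible.

This costs at most $\mathrm{opt}(\rho)+F\le W+F$. Each step without a zero-cost answer costs at least $1$, so the answers at those steps fit in one string.

For the second claim, simulate the whole family. Track the first member whose cost so far, including the current request, is at most $W+F$. Such a member always exists. Each member is tracked during at most one stretch, which costs at most $W+2F$.

For the last claim, run this algorithm with $W=F$, and restart it whenever the current piece reaches $\mathrm{opt}\ge1$. Every piece has $\mathrm{opt}\le F$, and there are at most $\mathrm{opt}(\rho)+1$ pieces. ∎

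### C.3 Proof of Lemma 5

Monotonicity is immediate. The family of all answer strings shows that $\alpha(\log q)=1$. Theorem 2 with $p=1/q$ gives $\alpha(0)\le c_{\mathrm{rand}}$, which is finite by Lemma 4.

*Convexity.* Take families of rates $R<R'$ and ratios $c\ge c'$. Split the sequence into two halves. Track a member of the rate-$R'$ family on the half with the larger $\mathrm{opt}$, and a member of the rate-$R$ family on the other half. This gives rate $(R+R')/2$ and ratio at most $(c+c')/2$. So $\alpha$ is bounded and midpoint convex. It is therefore convex, and continuous on $(0,\infty)$.

*Continuity at $0$.* Fix $c$ with $1\le c<c_{\mathrm{rand}}$. We show that $\alpha(R)\ge c$ for all small $R>0$. Let $b_1=(c+1)F+1$.

There is an $n$ such that no randomized algorithm has expected cost at most $c\cdot\mathrm{opt}+b_1$ on all sequences of length at most $n$. Otherwise, describe such algorithms by their conditional answer probabilities; a diagonal subsequence would converge to a $c$-competitive algorithm. By the minimax theorem, there is a distribution on these sequences under which every deterministic algorithm satisfies

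$$
\mathbb E[\mathrm{cost}-c\cdot\mathrm{opt}]\ge b_1.
$$

Concatenate $T$ independent samples $\rho^1,\dots,\rho^T$. For a deterministic algorithm, let $Y_i$ be its cost on $\rho^i$ minus $c\cdot\mathrm{opt}(\rho^i)$. Given the earlier samples, its behavior on $\rho^i$ can be tracked from $s_0$. Hence the conditional mean of $Y_i$ is at least $b_1-F=cF+1$. Also $|Y_i|\le cnF$. By Azuma's inequality, there is a $\theta>0$, depending only on $c$, $n$ and $F$, such that

$$
\Pr\Big[\sum_iY_i\le(cF+\tfrac12)T\Big]\le2^{-\theta T}.
$$

The concatenation has $\mathrm{opt}\le\sum_i(\mathrm{opt}(\rho^i)+F)$. Suppose $\alpha(R)<c$. Then the advice families for lengths up to $nT$ contain, for every outcome, an algorithm with $\sum_iY_i\le cFT+O(1)$. Together they have at most $2^{RnT+o(T)}$ members. A union bound as $T\to\infty$ forces $R\ge\theta/n$.

Thus $\lim_{R\downarrow0}\alpha(R)=\alpha(0)=c_{\mathrm{rand}}$. Since $\alpha$ is constant beyond $\log q$, it is uniformly continuous. ∎

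### C.4 Proof of Lemma 6

Choose the codewords independently and uniformly, and let $L=\lceil(\log q)/\varepsilon\rceil$. By the Chernoff bound, a codeword agrees with a fixed word in at least $pN$ positions with probability at most $2^{-C(p)N}$. The probability that some word has $L+1$ such codewords is at most

$$
q^N\big(2^{(C(p)-\varepsilon)N}\,2^{-C(p)N}\big)^{L+1}=q^N2^{-\varepsilon N(L+1)}<1.\qquad∎
$$

### C.5 Proof of Lemma 7

Define $\lambda$ by $e^{2\lambda F}=1+\varepsilon$. Give each algorithm the weight $e^{-\lambda X}$, where $X$ is its cost so far. Start by tracking a uniformly random algorithm. After a step in which it pays $x$, keep it with probability $e^{-\lambda x}$. Otherwise redraw in proportion to the new weights. By induction, the tracked algorithm is always distributed in proportion to the weights.

Let $\mu_t$ be its expected cost at step $t$. For $0\le x\le F$ we have $1-e^{-\lambda x}\ge\lambda xe^{-\lambda F}$. So step $t$ multiplies the total weight by at most $\exp(-\lambda e^{-\lambda F}\mu_t)$. If $X^*$ is the least final cost, then

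$$
\sum_t\mu_t\le e^{\lambda F}\Big(X^*+\frac{\ln(L+1)}{\lambda}\Big).
$$

A redraw after step $t$ has probability at most $\lambda\mu_t$ and adds at most $F$ to the cost of tracking. The total expected cost is at most

$$
F+(1+\lambda F)\sum_t\mu_t\le(1+\varepsilon)X^*+H,\qquad H=F+\frac{(1+\varepsilon)\ln(L+1)}{\lambda}.\qquad∎
$$

### C.6 Proof of Lemma 8

Condition on the history before the block. It determines the level, and hence the codeword $z$. The key is fresh.

*Case (i).* Let $y_u$ be the value that the adversary has fixed for data step $u$. For each residue $v$ modulo $m$, let $A_v$ be the fraction of the steps $u\equiv v$ at which $y_u=z_u+K_v$. The variables $A_v$ are independent, lie in $[0,1]$, and have mean $1/q$. By Hoeffding's inequality, their average is at least $1/q-\xi/2$, except with probability at most $e^{-m\xi^2/2}$.

Fix such a key. A step with $y_u=z_u+K_{u\bmod m}$ is always received correctly. Every other step is received correctly with probability at least $1-\beta$, independently. The expected correct fraction is thus at least

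$$
1-\beta+\beta(1/q-\xi/2)\ge p-\xi/2.
$$

By Hoeffding's inequality again, the fraction falls below $p-\xi$ with probability at most $e^{-N\xi^2/2}$. Since $N\ge m$, the two error probabilities sum to at most $J^{-2}$.

*Case (ii).* The fraction of uncorrupted data steps is below $1-\beta-\xi$ with probability at most $e^{-2N\xi^2}\le J^{-2}$.

*Case (iii).* At most $\beta N+w\le(\beta+\xi)N$ data steps are corrupted. ∎

### C.7 Proof of Lemma 9

Formally, $j^*$ is the largest $j\in\{1,\dots,\Lambda\}$ with $p_j\le p-\xi$, or $0$ if there is none. If $j^*=0$, every block is informed. So let $j^*\ge1$.

Suppose first that all $J$ transmissions of the epoch are clean. The first $J-1$ of them concern blocks of the same epoch. None of these fails at a level $j\le j^*$, so the level never drops below $j^*$.

If transmission $i$ fails, then all levels from block $i+2$ to the end of the epoch are below $\ell_i$. So each level fails at most twice. A transmission that does not fail makes the next block informed, because $c_j\le c_{j^*}$ for $j\ge j^*$. Counting the first block, at most $2\Lambda+1$ blocks are uninformed.

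By Lemma 8, some transmission is unclean with probability at most $1/J$. This adds at most $1$ to the expectation. ∎

### C.8 Proof of Theorem 3

*One block.* Every suffix of a block has $\mathrm{opt}\le nF$. By the safety rule, every block costs at most

$$
V=U/\varepsilon+F+U
$$

in every run. The rule adds at most $U$, and only after more than $U/\varepsilon$ has been paid. So it increases a block's cost by a factor of at most $1+\varepsilon$.

The list for a complete block $\rho^i$ is fixed before the block starts, and so is the event that the block is informed. Apply Lemma 7 for each outcome of the coins of $\mathtt{Rand}$. Given the earlier history, the block's expected cost is at most

$$
(1+\varepsilon)^2\big(c\cdot\mathrm{opt}(\rho^i)+b+H+hF\big),
$$

where $c=c_{j^*}$ if the block is informed and $c=c_0$ otherwise.

*One epoch.* Consider a complete epoch inside the interval, and let $O$ be the sum of $\mathrm{opt}(\rho^i)$ over its blocks. Then $O\ge JB=J\kappa n$. By Lemma 9 and the choices of $J$ and $N$, the epoch's conditional expected cost is at most

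$$
(1+\varepsilon)^2\Big(c_{j^*}O+(2\Lambda+2)c_0nF+J(b+H+hF)\Big)\le(1+\varepsilon)^2(c_{j^*}+2\varepsilon)\,O.
$$

*The interval.* By superadditivity, the values $O$ of these epochs sum to at most $\mathrm{Opt}$. The interval meets at most two other epochs. They cost at most $b^*=2JV$ in every run, whatever the earlier history.

It remains to bound $c_{j^*}$. If $(j^*+4)\varepsilon\le C(p-\xi)$, then level $j^*+1$ would exist and satisfy $p_{j^*+1}\le p-\xi$, contradicting the choice of $j^*$. Hence

$$
j^*\varepsilon>C(p-\xi)-4\varepsilon\ge C(p)-5\varepsilon.
$$

The ratio is therefore at most

$$
(1+\varepsilon)^2\Big(\alpha\big(\max\{0,C(p)-5\varepsilon\}\big)+3\varepsilon\Big).
$$

By Lemma 5, for small enough $\varepsilon$ this is at most $\alpha(C(p))+\eta$ for all $p$ at once. This proves Theorem 3, and with it Theorem 1(a). ∎

## D Proofs for the Applications

### D.1 Proof of Corollary 10

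Binary entropy is at most $1$, so $C(p)\ge p\log q-1$. The function $C$ is convex, with $C(1/q)=0$ and $C(1)=\log q$. Hence

$$
(1-\beta)\log q-1\le C(1-\beta)\le C(1-\beta+\beta/q)\le(1-\beta)\log q. \tag{2}
$$

*Caching.* Here $q=k$. One advice bit per request, plus $k$ initial bits, suffices for optimality [10]: the bit says whether an optimal solution keeps the page until its next request. So $\alpha(1)=1$, and (2) gives the first row. Also $c_{\mathrm{rand}}\le H_k$ [23].

*$k$-server.* Again $q=k$. Renault and Rosén [19] achieve ratio $\lceil\lceil\log k\rceil/(a-2)\rceil$ on every metric with $a$ bits per request, for integers $3\le a\le\log k$. The usual lazy simulation makes their algorithm move one server per request.

Take $a=\lfloor(1-\beta)\log k-1\rfloor$. As $k\to\infty$, the quotient $\lceil\log k\rceil/(a-2)$ tends to $1/(1-\beta)$, which gives the second row. Also $c_{\mathrm{rand}}=O(\log^2k)$ [18].

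*Task systems.* Emek et al. [12] achieve ratio $O((\log q)/a)$ with $a$ bits per request, for $1\le a\le\log q$. If $(1-\beta)\log q\ge2$, then $a=\lfloor(1-\beta)\log q-1\rfloor$ is at least $(1-\beta)(\log q)/3$. This gives the third row. On the uniform metric, $c_{\mathrm{rand}}\le2H_q$ [6]. These two bounds give the upper bound in the last row.

*The lower bound for uniform task systems.* We use the shrinking-set construction familiar from [12]. Let $R=(1-\beta)\log q$, $G=2^{\lceil2R\rceil+3}$ and $D=\lfloor\log_Gq\rfloor$. Suppose $D\ge1$.

A phase starts with a fixed set of $G^D$ states and lasts $D$ steps. Each step keeps a uniformly random $1/G$ fraction of the current set. Its task costs $0$ on the kept states and $1$ elsewhere. An offline solution pays at most $1$ per phase.

Given the past, a deterministic online algorithm serves a step for free with probability at most $1/G$, and otherwise pays at least $1$. Over $T$ steps forming whole phases, it has at least $T/2$ free steps with probability at most

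$$
2^TG^{-T/2}\le2^{-(R+1/2)T}.
$$

By a union bound, for large $T$, every family of $2^{RT+o(T)}$ algorithms has an input on which all its members pay more than $T/2$, while $\mathrm{opt}\le T/D$. Hence $\alpha(R)\ge D/2$.

Since $D\ge\lfloor(\log q)/(2R+4)\rfloor$ and $\alpha(R)\ge1$, we obtain $\alpha(R)=\Omega(\min\{1/(1-\beta),\log q\})$, including when $D=0$. Inequality (2) completes the proof. ∎

### D.2 Proof of Theorem 11

In both parts we set the key to zero and use $p=1-\beta$. Case (ii) of Lemma 8 does not need the key.

*(a)* Write an answer as a pair $(a,x)\in\mathbb Z_q\times\mathbb Z_M$. Run Algorithm 1 in the first coordinate. Always set $x$ to the second coordinate of the current guidance. This records that coordinate in the answer history at no cost.

The guide sends its codewords in the second coordinate. Accordingly, define $C$, $\Lambda$, $L$ and the codes with $M$ in place of $q$. The rest of Appendix C is unchanged and gives ratio $\alpha(C(1-\beta))+\eta$. In the stated range, $C(1-\beta)\ge(1-\beta)\log M-1\ge\log q$. Both claims follow from Lemma 5.

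*(b)* After the header, treat every hit and every $g$-th miss as a data step, until $N'=\lfloor N/g\rfloor$ data steps have occurred. This happens within $N$ steps. At a data step, the algorithm repeats the guidance as its answer.

The guide and the algorithm can both identify the data steps from the requests and earlier answers. Whether a step is a data step is determined before its corruption coin is tossed. So Lemma 8(ii) holds with $N'$ in place of $N$, once $N'\ge m$.

Define the levels by $C(p_j)=g(j+3)\varepsilon$, and let $\Lambda$ be the largest $j$ for which this is at most $\log k$. Since $gN'\ge N-g$, Lemma 6 still encodes $\mathcal P_j$ when $N$ is large. Lemma 9 is unchanged, and now $j^*\varepsilon\ge C(p)/g-5\varepsilon$.

Repeating the guidance on a hit has no effect. On a miss, it leaves the cache at most one page farther from the tracked cache than the answer from (M2) would. So in the analysis of a block before the safety rule, the cost $X$ satisfies $X\le Y+X/g$, where $Y$ is the previous bound for the header and tracking. The block estimates are therefore multiplied by $g/(g-1)$, and Appendix C.8 gives ratio

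$$
\frac g{g-1}\,\alpha\Big(\frac{C(1-\beta)}g\Big)+\eta.
$$

Both claims follow from (2), $\alpha(1)=1$ and $\alpha(0)\le H_k$.

*Past coins.* In both algorithms, the repeated symbols depend only on the guidance, given the requests and earlier answers. All other outputs depend only on the requests, the earlier answers and the algorithm's coins. So the conditional law of the past coins, given the requests and answers, does not depend on the guide or the adversary. A forgetful algorithm can resample them from this law at each step, without changing the distribution of the answer sequence. ∎

### D.3 Proof of Proposition 12

Suppose the conditional expected cost of every interval is at most $K\cdot\mathrm{Opt}+K$, for an integer $K\ge1$. Fix a horizon. Let $X$ be the total cost, and let $N_j$ be the number of purchased passes of index at least $j$. Then

$$
X\ge\sum_{j\ge1}2^{j-1}N_j.
$$

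Choose $j_0$ with $2^{j_0}\ge8K$, and fix $j\ge j_0$. Divide time into cycles. A cycle ends $2^{j^2}$ days after the coverage held at its start expires, or at the horizon if that comes first. Its endpoint is determined at its start, and its optimal cost is at most $2^j$. So its conditional expected cost is at most $2K2^j$.

An untruncated cycle with no purchase of index at least $j$ costs at least $2^{j^2}/2^{(j-1)^2}\ge4K2^j$. By Markov's inequality, each untruncated cycle contains such a purchase with conditional probability at least $1/2$. The expected number of cycles is thus at most $2\,\mathbb EN_j+1$. It follows that

$$
\mathbb EX\le2K2^j(2\,\mathbb EN_j+1),\qquad\text{so}\qquad 2^{j-1}\mathbb EN_j\ge\frac{\mathbb EX}{8K}-2^{j-2}.
$$

Summing over $j_0\le j<j_0+16K$ gives $\mathbb EX\ge2\,\mathbb EX-2^{j_0+16K}$. Since $\mathbb EX$ is finite, it is bounded independently of the horizon. This is impossible, because the optimal cost tends to infinity. ∎
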